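# An incremental accelerated first-order method for compositions of convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $f_0+\Psi(f_1,\dots,f_m)$. Here $\Psi$ is convex, nondecreasing and Lipschitz continuous, each of $f_1,\dots,f_m$ is a globally smooth convex function plus a known finite convex term, and $f_0$ is a convex function having convex lower models with quadratic error. The adaptive accelerated method of Monteiro, Ortiz and Svaiter evaluates every component in each iteration. After $k$ iterations its error is at most $2Ld_0^2/k^2$, where $L$ is the constant in the model error and $d_0$ is the initial distance to the solution set. We give a randomized method which, with the same number of component evaluations, has expected error
$$\mathcal O\!\left(Ld_0^2\left[\frac1{mk^2}+\frac{1+\log m}{k^3}\right]\right).$$
Neither $d_0$ nor $k$ has to be known. For the maximum of $m\ge2$ smooth convex functions in high dimension, this bound is optimal except for the logarithm in its second term. The result counts component evaluations only: the method solves a convex subproblem, built from stored information, exactly at each of its steps.

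## 1 Introduction

Nesterov's accelerated gradient method [15] minimizes a smooth convex function at the rate $\mathcal O(1/k^2)$. The same rate holds for the maximum of finitely many smooth convex functions [16, Section 2.3] and for the sum of a smooth and a simple function [2]. Monteiro, Ortiz and Svaiter [13] treated these problems together by means of the accelerated hybrid proximal extragradient (A-HPE) framework of [14]. They assume that each point $\bar x$ provides a convex model with $g_{\bar x}\le f\le g_{\bar x}+L\|\cdot-\bar x\|^2/2$. Their adaptive accelerated (AA) method, with its largest admissible stepsize, satisfies
$$f(y_k)-f_*\le \frac{d_0^2}{2A_k},\qquad \frac1{A_k}\le\frac{4L}{k^2},\tag{1}$$
where $A_k$ is computed along the way [13, Theorems 2.5 and 3.4]. Their class includes monotone compositions $\Psi(f_1,\dots,f_m)$, for which building one model means evaluating all $m$ components.

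Later work has sharpened (1) in several ways. For additive composite problems, OptISTA [10] gains a factor of about two. The methods with memory in [7, 8] improve their guarantees at run time, although their worst-case order remains that of (1). When $\Psi$ is linear, randomized methods such as [1] improve the asymptotic rate by a factor of order $m$ for the same number of component evaluations, which deterministic methods cannot do [19].

Less is known for nonlinear $\Psi$. Consider minimizing, to accuracy $\varepsilon$, the maximum of $m$ convex, $1$-smooth and $1$-Lipschitz functions on the unit ball. Bound (1) gives $\mathcal O(m\varepsilon^{-1/2})$ component evaluations. Carmon, Jambulapati, Jin and Sidford obtained, up to logarithms, the bounds $m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-1}$ in [3] and $m\varepsilon^{-1/3}+\varepsilon^{-2}$ in [5]. The lower bounds of [3, 19] have order $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$. As far as we know, the polynomial gap between these bounds for small $\varepsilon$ has remained open.

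*We show that, for every convex, nondecreasing and Lipschitz $\Psi$, and for inner functions that are globally smooth up to known convex terms, a randomized method with the evaluation budget of $k$ AA iterations satisfies the first inequality in (1) with*
$$\mathbb E\left[\frac1{A_k}\right]=\mathcal O\!\left(\frac{L}{mk^2}+\frac{L(1+\log m)}{k^3}\right).$$
For the maximum, this gives $\mathcal O\big(m((1+\log m)/\varepsilon)^{1/3}+\sqrt{m/\varepsilon}\big)$ evaluations, without Lipschitz continuity of the components. The gap is thus closed up to the factor $(1+\log m)^{1/3}$. For instance, at $\varepsilon=m^{-3}$ the best of the three earlier bounds is $m^{5/2}$, whereas ours is $m^2(1+\log m)^{1/3}$.

We also allow an additive term $f_0$ from the full class of [13]. Hence (1) is recovered, up to an absolute constant, on that whole class. Our subproblems are harder and more numerous than those of the AA method, so the gain is in evaluations and not necessarily in running time.

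Several ingredients are borrowed. Keeping one lower model per component is standard in incremental bundle methods [6]. Our estimate of the progress made by updating one such model adapts the analyses of SDCA [18] and MISO [12]. Entropy smoothing comes from [17], and its stability on small balls is central to [3, 5]. The outer loop is an inexact accelerated proximal point method [9, 11, 14]. Such loops usually lose a logarithmic factor, which was removed for finite sums in [4] by a different device.

Two observations drive our analysis. The first is that incremental updates make progress for a general $\Psi$, however quickly its multipliers vary. The second is that the total increase of the lower bounds along an accelerated trajectory telescopes. This single quantity pays both for the incremental updates and for all exits from the region of stability.

Section 2 states the problem and describes the certificates that the method maintains. Section 3 presents a randomized procedure for proximal subproblems. Section 4 gives the method and the main theorem. Section 5 proves the lower bound in our setting and closes with some remarks.

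### 1.1 Notation

We let $\mathcal X$ be a finite dimensional real inner product space. We write $[t]_+=\max\{t,0\}$, denote the vector of ones by $\mathbf 1$ and the conjugate of $\Psi$ by $\Psi^*$, and put $\ell:=1+\log m$. The constants $c,C,C_1,C_2$, and those hidden in $\mathcal O(\cdot)$, are absolute.

## 2 A class of composite problems and their certificates

The problem of interest is
$$f_*:=\min\{f(x):=f_0(x)+\Psi(f_1(x),\dots,f_m(x)) : x\in\mathcal X\},\tag{2}$$
where $m\ge1$ and the following conditions hold:

**C.1)** $f_0$ is proper, closed and convex, and there is $L_0\ge0$ such that, for every $w\in\mathcal X$, we can construct a proper closed convex function $g_{0,w}$ with $g_{0,w}\le f_0\le g_{0,w}+L_0\|\cdot-w\|^2/2$;

**C.2)** for $i=1,\dots,m$, we have $f_i=\phi_i+h_i$, where $h_i:\mathcal X\to\mathbb R$ is a known convex function and $\phi_i$ is convex with an $L_i$-Lipschitz gradient on $\mathcal X$, for a known $L_i>0$;

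**C.3)** $\Psi:\mathbb R^m\to\mathbb R$ is a known convex function, nondecreasing in each variable, and we know $L>0$ such that $L\ge L_0$ and
$$\Psi(u_1+tL_1,\dots,u_m+tL_m)\le\Psi(u)+(L-L_0)t\qquad\forall u\in\mathbb R^m,\ t\ge0;$$

**C.4)** the solution set $X_*$ of (2) is nonempty.

We fix a starting point $u_0\in\mathcal X$, let $x_*$ be its projection onto $X_*$, and put $d_0=\|u_0-x_*\|$.

**First example.** With $m=1$ and $\Psi=0$, these conditions cover every function considered in [13, Section 3].

**Second example.** If $\Psi$ is $M$-Lipschitz, we may take $L=L_0+M(L_1^2+\dots+L_m^2)^{1/2}$. For $f_0=0$ this is the constant used in [13]. If $\Psi$ is the maximum, we may take $L=L_0+\max_iL_i$.

Replacing $f_i$ by $f_i/L_i$ and $\Psi$ by $u\mapsto\Psi(L_1u_1,\dots,L_mu_m)$ changes neither $f$ nor $L$. We therefore assume in Sections 2–4 that $L_1=\dots=L_m=1$.

An *evaluation* of component $i\in\{0,\dots,m\}$ at $w$ returns the function $g_{i,w}$, where
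$$g_{i,w}(x):=\phi_i(w)+\langle\nabla\phi_i(w),x-w\rangle+h_i(x),\qquad i\ge1.$$
In particular, it gives $f_i(w)=g_{i,w}(w)$. Every evaluation has unit cost. By C.1–C.3, the function $g_w:=g_{0,w}+\Psi(g_{1,w},\dots,g_{m,w})$ satisfies
$$g_w\le f\le g_w+\frac L2\|\cdot-w\|^2.\tag{3}$$
Thus the AA method applies to (2), and each of its models costs $m+1$ evaluations.

Our method stores all evaluations. If $W_i$ is the set of points at which component $i$ has been evaluated so far, the *current models* are
$$g_i:=\max_{w\in W_i}g_{i,w},\qquad g:=g_0+\Psi(g_1,\dots,g_m).\tag{4}$$
They are closed and convex, they minorize $f_i$ and $f$ respectively, and they never decrease as evaluations are added.

For $A>0$, $y\in\operatorname{dom}f$ and a proper closed convex $g\le f$, define
$$\operatorname{gap}_A(y,g):=f(y)+\frac{\|y-u_0\|^2}{2A}-\min_{x\in\mathcal X}\left\{g(x)+\frac{\|x-u_0\|^2}{2A}\right\}.\tag{5}$$
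We call $(y,g)$ an *$A$-certificate* if $\operatorname{gap}_A(y,g)\le\|y-u_0\|^2/(8A)$. This is the A-HPE error condition [13, (4)] with center $u_0$, stepsize $A$ and $\tau=1/4$, written for a convex minorant. The next result shows what a certificate guarantees and what is needed to double its parameter.

**Lemma 2.1.** *Let $(y,g)$ be an $A$-certificate, let $R=\|y-u_0\|$, and let $x$ be the minimizer in (5). Then:*

*a) $\frac12\|x-x_*\|^2+A[f(y)-f_*]\le\frac12d_0^2$;*

*b) $\operatorname{gap}_{2A}(y,g)\le R^2/A$;*

*c) if a pair $(y',g')$ satisfies $\operatorname{gap}_{2A}(y',g')\le R^2/(144A)$, then it is a $2A$-certificate and $\|y'-u_0\|\ge R/3$.*

*Proof.* a) The minimum in (5) is at least $f(y)$. By strong convexity and $g\le f$, it is at most $f_*+(d_0^2-\|x-x_*\|^2)/(2A)$.

b) The affine function $\Gamma=g(x)+\langle u_0-x,\cdot-x\rangle/A$ minorizes $g$. Put $\eta=f(y)-\Gamma(y)\ge0$ and $r=\|y-x\|$. Then
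$$2A\eta+r^2=2A\operatorname{gap}_A(y,g)\le R^2/4.$$
The function $\Gamma+\|\cdot-u_0\|^2/(4A)$ is minimized at $2x-u_0$. Using $r\le R/2$, we obtain
$$4A\operatorname{gap}_{2A}(y,g)\le4A\eta+\|y-2x+u_0\|^2\le\frac{R^2}2-2r^2+(2r+R)^2\le4R^2.$$

c) Let $x^B$ minimize $f+\|\cdot-u_0\|^2/(2B)$. Strong convexity gives
$$\|y-x^A\|^2\le2A\operatorname{gap}_A(y,g)\le \frac{R^2}4,\qquad \|y'-x^{2A}\|^2\le4A\operatorname{gap}_{2A}(y',g')\le \frac{R^2}{36}.$$
Adding the optimality inequalities for $x^A$ and $x^{2A}$ shows that $\|x^{2A}-u_0\|\ge\|x^A-u_0\|$. Hence $\|y'-u_0\|\ge R/2-R/6=R/3$, and so $R^2/(144A)\le\|y'-u_0\|^2/(16A)$. $\square$

## 3 A randomized bundle procedure for proximal subproblems

Throughout this section, $A,\mu,\lambda,\delta>0$ are fixed and $\lambda L\le m$.

We begin by smoothing $\Psi$. Condition C.3 implies that
$$\operatorname{dom}\Psi^*\subseteq\mathcal P:=\Big\{p\ge0:\sum_ip_i\le L\Big\},$$
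as one sees by moving along the negative coordinate directions and along $\mathbf 1$ in the definition of $\Psi^*$. With the convention $0\log0=0$, let
$$\omega(p):=\sum_{i=1}^mp_i\Big(\log\frac{p_i}L-1\Big),\qquad \Psi_\mu(u):=\max_{p\in\mathcal P}\{\langle p,u\rangle-\Psi^*(p)-\mu\omega(p)\}.$$
The maximizer exists by compactness and upper semicontinuity, and it is unique by strict concavity. Hence $\Psi_\mu$ is convex, nondecreasing and differentiable, and the maximizer is $\nabla\Psi_\mu(u)$.

**Lemma 3.1.** *The following statements hold:*

*a) $\Psi\le\Psi_\mu\le\Psi+\mu L\ell$;*

*b) if $p=\nabla\Psi_\mu(u)$ and $e\in[0,\mu]^m$, then $\Psi_\mu(u+e)-\Psi_\mu(u)\le2\langle p,e\rangle$.*

*Proof.* On $\mathcal P$ we have $\omega\le0$ and
$$\omega(p)+(\log m)\sum_ip_i=\sum_ip_i\Big(\log\frac{mp_i}L-1\Big)\ge-L.$$
Thus $-L\ell\le\omega\le0$, which proves a).

For b), let $\chi=\langle\cdot,u\rangle-\Psi^*$ and $p'\in\operatorname{dom}\Psi^*$. The concavity of $\chi$ and the optimality of $p$ give $\chi(p')-\chi(p)\le\mu\,\omega'(p;p'-p)$. This directional derivative would be $-\infty$ if $p_i=0<p_i'$ for some $i$, so $p_i'=0$ whenever $p_i=0$. Computing the derivative, we get
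$$\chi(p')-\mu\omega(p')+\langle p',e\rangle-\Psi_\mu(u)\le\sum_{i:\,p_i>0}\Big[p_i'e_i-\mu\Big(p_i'\log\frac{p_i'}{p_i}-p_i'+p_i\Big)\Big].$$
The maximum of the $i$th term over $p_i'\ge0$ is $\mu p_i(\exp(e_i/\mu)-1)\le2p_ie_i$. Maximizing the left side over $p'$ proves b). $\square$

Define the smoothed regularized objective and its current model by
$$P:=f_0+\Psi_\mu(f_1,\dots,f_m)+\frac{\|\cdot-u_0\|^2}{2A},\qquad G:=g_0+\Psi_\mu(g_1,\dots,g_m)+\frac{\|\cdot-u_0\|^2}{2A}.$$
Then $G\le P$, and $G$ never decreases as evaluations are added. Given a center $\tilde x$, the subproblem that we assume can be solved is
$$V:=\min_{x\in\mathcal X}\Big\{\Phi(x):=G(x)+\frac1{2\lambda}\|x-\tilde x\|^2\Big\}.\tag{6}$$
It requires no evaluations. With its minimizer $x$ we associate
$$p:=\nabla\Psi_\mu(g_1(x),\dots,g_m(x)),\qquad e_i:=f_i(x)-g_i(x)\ge0,\quad i=0,\dots,m.\tag{7}$$

**Lemma 3.2.** *Suppose that some evaluations are added, and let $x'$ and $V'$ be the new minimizer and value of (6). Then:*

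*a) $V'-V\ge\|x'-x\|^2/(2\lambda)$;*

*b) if these evaluations include that of a component $i\ge1$ at $x$, then*
$$V'-V\ge\frac{p_ie_i}{2(1+2\lambda p_i)}.$$

*Proof.* Let $\Lambda$ be obtained from $\Phi$ by replacing $\Psi_\mu$ with its linearization at $(g_1(x),\dots,g_m(x))$. Since $p\ge0$, the function $\Lambda$ is $1/\lambda$-strongly convex, and $\Lambda(x)=V$. The function $\Psi_\mu$ is differentiable and $g_1,\dots,g_m$ are locally Lipschitz. Hence, for $z\in\operatorname{dom}f_0$ and $t\downarrow0$,
$$0\le\Phi(x+t(z-x))-V\le t[\Lambda(z)-V]+o(t).$$
So $x$ minimizes $\Lambda$. Denote the new models by $g_j'$ and put $r=\|x'-x\|$. The convexity of $\Psi_\mu$ now yields
$$V'\ge\Lambda(x')+\sum_{j=1}^mp_j(g_j'-g_j)(x')\ge V+\frac{r^2}{2\lambda}+\sum_{j=1}^mp_j(g_j'-g_j)(x').\tag{8}$$
Every term of the sum is nonnegative, which proves a).

For b), choose $w$ in the old set $W_i$ with $g_i(x')=g_{i,w}(x')$. The function $\theta=f_i-g_{i,w}$ is nonnegative and has a $1$-Lipschitz gradient on $\mathcal X$, so $\|\nabla\theta(x)\|^2\le2\theta(x)$. Moreover, $\theta(x)\ge e_i$. Therefore
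$$(g_i'-g_i)(x')\ge(g_{i,x}-g_{i,w})(x')=\theta(x)+\langle\nabla\theta(x),x'-x\rangle\ge\theta(x)-r\sqrt{2\theta(x)}\ge\frac{e_i}2-r^2.$$
By (8),
$$V'-V\ge\frac{r^2}{2\lambda}+p_i\Big[\frac{e_i}2-r^2\Big]_+\ge\frac{e_i}2\min\Big\{p_i,\frac1{2\lambda}\Big\},$$
and b) follows. $\square$

The lemma suggests the following way of computing an approximate proximal point of $P$.

---

**Randomized bundle (RB) procedure**, with input $\tilde x$

1) let $G$ be the current smoothed model, and compute $x$, $V$ and $p$ as in (6) and (7);

2) if step 1 has just been executed for the first time in this call, or if $\|x-w\|^2>2\mu$, evaluate all components at $x$, set $w=x$, and go to step 1;

3) draw $i\in\{1,\dots,m\}$ with probability proportional to $1+2\lambda p_i$, and evaluate components $0$ and $i$ at $x$;

4) independently, with probability $1/m$, evaluate all components at $x$ and **return** $x$ if $P(x)-G(x)\le\delta$, where $G$ is still the function of step 1; in all other cases, go to step 1.

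**end**

---

A *round* begins with each execution of step 1. It is a *refresh* if the condition in step 2 holds, and is *ordinary* otherwise. Its *gain* is the increase of $V$ from this round to the next one, and is zero if the round returns. Gains are nonnegative. A round makes at most $m+3$ evaluations, and an ordinary round makes at most $2+(m+1)/m\le4$ in conditional expectation.

**Lemma 3.3.** *In every call of the RB procedure:*

*a) the gains from one refresh up to the next add up to at least $\mu/\lambda$;*

*b) every ordinary round has one of the following types, determined by the history at its start:*

- *type I: it returns with conditional probability $1/m$;*
- *type II: the preceding round has gain at least $\delta/(2m)$;*
- *type III: its conditional expected gain is at least $\delta/(24m)$;*

*c) the call terminates almost surely.*

*Proof.* Statement a) follows from step 2 and Lemma 3.2(a).

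Consider an ordinary round. If $P(x)-G(x)\le\delta$, it has type I. Suppose that this inequality fails, so that the round cannot return. All components have been evaluated at $w$, and hence $e_i\le\|x-w\|^2/2\le\mu$ for $i\ge1$. By Lemma 3.1(b),
$$\delta<P(x)-G(x)\le e_0+2\sum_{i=1}^mp_ie_i.$$

Suppose first that $e_0>\delta/2$. The preceding round evaluated component $0$ at its own minimizer $x^-$, so $e_0\le L\|x-x^-\|^2/2$. By Lemma 3.2(a), the gain of that round is at least $e_0/(\lambda L)\ge\delta/(2m)$. This is type II.

Otherwise, $\sum_ip_ie_i>\delta/4$. Since $\sum_j(1+2\lambda p_j)\le m+2\lambda L\le3m$, Lemma 3.2(b) shows that the conditional expected gain is at least $\sum_ip_ie_i/(6m)\ge\delta/(24m)$. This is type III.

Finally, $V$ never exceeds $\min\{P+\|\cdot-\tilde x\|^2/(2\lambda)\}$. Thus, given the history at the start of the call, the total gain is bounded. By a) and b), the expected number of rounds is finite, which proves c). $\square$

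## 4 An incremental accelerated method

The method works in stages, each of which doubles the parameter of the certificate.

---

**Incremental accelerated (IA) method**

0) evaluate all components at $u_0$, set $A_0=1/(4L)$, and let $y^0$ minimize $g_{u_0}+\|\cdot-u_0\|^2/(2A_0)$; if $y^0=u_0$, **stop**; otherwise set $s=1$;

1) set $A=A_s:=2^sA_0$ and
$$\nu_s=\sqrt{LA/m}+(\ell LA)^{1/3},\qquad N=\lceil\nu_s\rceil,\qquad \Delta=\frac{\|y^{s-1}-u_0\|^2}A,$$
$$\alpha=\frac1N,\qquad\lambda=\frac A{N^2},\qquad T=900N,\qquad\delta=\frac\Delta T,\qquad\mu=\frac{\Delta}{150L\ell};$$

2) set $y_0=z_0=y^{s-1}$ and, for $j=1,\dots,T$, compute
$$\tilde x_j=(1-\alpha)y_{j-1}+\alpha z_{j-1},\qquad y_j=\mathrm{RB}(\tilde x_j),\qquad v_j=\frac{\tilde x_j-y_j}\lambda,\qquad z_j=z_{j-1}-\frac\lambda\alpha v_j;$$

3) let $y^s$ be a point among $y_1,\dots,y_T$ with the least value of $P$, set $s\leftarrow s+1$, and go to step 1.

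**end**

---

Three remarks are in order. First, the parameters satisfy
$$\lambda L\le m,\qquad \lambda/\mu\le150N/\Delta,\tag{9}$$
so Section 3 applies. Second, the sets $W_i$ are kept from one call of the RB procedure to the next, and from one stage to the next. We write $g^s$ for the model (4) at the end of stage $s$, and regard step 0 as stage $0$. Third, (3) shows that $(y^0,g^0)$ is an $A_0$-certificate. If $y^0=u_0$, its gap is zero, so $u_0$ minimizes $f+\|\cdot-u_0\|^2/(2A_0)$ and hence solves (2). We exclude this trivial case from now on, as well as the null event that some call fails to terminate.

We first show that each stage produces a certificate, whatever the random draws are.

**Lemma 4.1.** *For every $s\ge0$, the pair $(y^s,g^s)$ is an $A_s$-certificate and $y^s\ne u_0$. Moreover, in a stage $s\ge1$, let $G^{\rm in}$ and $\bar G$ be the initial and final smoothed models, let $\bar x$ minimize $\bar G$, and put $D_j=P(y_j)-\bar G(\bar x)\ge0$. Then*
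$$P(y_0)-\min G^{\rm in}\le\tfrac52\Delta\tag{10}$$
*and, for $j=0,\dots,T$,*
$$D_j+\alpha\sum_{l=0}^{j-1}D_l+\frac{\|z_j-\bar x\|^2}{2A}+\frac\lambda2\sum_{l=1}^j\|v_l\|^2\le6\Delta.\tag{11}$$

*Proof.* We use induction on $s$, the case $s=0$ being settled above. By Lemmas 2.1(b) and 3.1(a), the left side of (10) is at most $2\Delta+\Delta/150$. This proves (10) and gives $D_0\le5\Delta/2$. Since $\bar G\le P$ is $1/A$-strongly convex and $z_0=y_0$, we also have $\|z_0-\bar x\|^2/(2A)\le D_0$.

Let $G_j$ be the model in step 1 of the last round of the $j$th call, and define $\gamma_j=G_j(y_j)+\langle v_j,\cdot-y_j\rangle$. Optimality in (6) and the return test give
$$\gamma_j\le G_j\le\bar G\le P,\qquad P(y_j)\le\gamma_j(y_j)+\delta.\tag{12}$$
Step 2 implies $y_j=(1-\alpha)y_{j-1}+\alpha z_j$ and $\alpha v_j=(z_{j-1}-z_j)/A$. Hence
$$\gamma_j(y_j)=(1-\alpha)\gamma_j(y_{j-1})+\alpha\gamma_j(\bar x)+\frac1A\langle z_{j-1}-z_j,z_j-\bar x\rangle.$$
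Expanding the inner product, and using (12) and $\|z_j-z_{j-1}\|^2/A=\lambda\|v_j\|^2$, we find that
$$D_j+\frac{\|z_j-\bar x\|^2}{2A}+\frac\lambda2\|v_j\|^2\le(1-\alpha)D_{j-1}+\frac{\|z_{j-1}-\bar x\|^2}{2A}+\delta.$$
Summation gives (11), because $2D_0+T\delta\le6\Delta$.

By (11) with $j=T$, the least of $D_1,\dots,D_T$ is at most $6\Delta/(\alpha T)=\Delta/150$. Lemma 3.1(a) then yields
$$\operatorname{gap}_{A_s}(y^s,g^s)\le\frac\Delta{150}+\mu L\ell=\frac\Delta{75}\le\frac{\|y^{s-1}-u_0\|^2}{144A_{s-1}}.$$
Lemma 2.1(c) completes the induction. $\square$

The next result is the key to the cost estimate. It says that the average total gain of a call is within a constant factor of the tolerance $\delta=\Delta/T$.

**Lemma 4.2.** *The gains of all rounds in a stage add up to at most $44000\,\Delta$.*

*Proof.* Let $V_j^-$ and $V_j^+$ be the values of (6) in the first and last rounds of the $j$th call. The total gain is $S=\sum_j(V_j^+-V_j^-)$. We have
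$$V_j^+=\gamma_j(y_j)+\frac\lambda2\|v_j\|^2=\gamma_j(\tilde x_j)-\frac\lambda2\|v_j\|^2.$$
The next call starts with a model that dominates $\gamma_j$, so
$$V_{j+1}^-\ge\gamma_j(\tilde x_{j+1})-\frac\lambda2\|v_j\|^2=V_j^++\langle v_j,\tilde x_{j+1}-\tilde x_j\rangle.$$
By (11), $V_T^+\le\bar G(\bar x)+6\Delta\le P(y_0)+6\Delta$. By (10), $V_1^-\ge P(y_0)-3\Delta$. Consequently,
$$S\le9\Delta-\sum_{j=1}^{T-1}\langle v_j,\tilde x_{j+1}-\tilde x_j\rangle.\tag{13}$$

Put $\beta=1-\alpha$, $b_0=0$ and $b_j=y_j-y_{j-1}$. Step 2 gives $\tilde x_{j+1}=y_j+\beta b_j$, whence
$$\tilde x_{j+1}-\tilde x_j=\beta b_j-\lambda v_j,\qquad b_j+\lambda v_j=\beta b_{j-1}.$$
Taking squared norms in the second identity and substituting into the first, we obtain
$$-\langle v_j,\tilde x_{j+1}-\tilde x_j\rangle=\Big(1+\frac\beta2\Big)\lambda\|v_j\|^2+\frac\beta{2\lambda}\big(\|b_j\|^2-\beta^2\|b_{j-1}\|^2\big).\tag{14}$$

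By (11), we have $\lambda\sum_j\|v_j\|^2\le12\Delta$, and every $z_j$ is within distance $\sqrt{12A\Delta}$ of $\bar x$. The same distance bound holds for every $y_j$, which is a convex combination of $z_0,\dots,z_j$. Thus
$$\|b_j\|^2=\alpha^2\|z_j-y_{j-1}\|^2\le48\lambda\Delta.$$
Summing (14), and using (13) and $1-\beta^2\le2\alpha$, we conclude that
$$S\le9\Delta+18\Delta+24(1+2\alpha T)\Delta\le44000\,\Delta.\qquad\square$$

**Proposition 4.3.** *Let $K_s$ be the number of evaluations made up to the end of stage $s$, and let $\nu_0$ be given by the formula in step 1 with $A=A_0$. For all integers $s,t\ge0$,*
$$\Pr\{K_s>t\,C_2(m+1)\nu_s\}\le2^{-t}.$$

*Proof.* Fix a stage and condition on the history at the start of any of its rounds. Lemmas 3.3 and 4.2 give the following bounds on the remaining rounds of that stage, where $\bar S=44000\,\Delta$:

- there are at most $T+\lambda\bar S/\mu$ refreshes;
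- the expected number of rounds of type I is at most $mT$;
- there are at most $2m\bar S/\delta$ rounds of type II;
- the expected number of rounds of type III is at most $24m\bar S/\delta$.

By (9) and the choice of $T$ and $\delta$, this amounts to $\mathcal O(N)$ refreshes and, in expectation, $\mathcal O(mN)$ ordinary rounds. The expected number of remaining evaluations in the stage is therefore $\mathcal O(mN)$.

Now $\nu_0\ge4^{-1/3}$ and $\nu_{s-1}\le2^{-1/3}\nu_s$. Summing over stages, we see that from the start of any round the conditional expected number of evaluations needed to finish stage $s$ is at most $C_1(m+1)\nu_s$. By Markov's inequality, twice that many suffice with conditional probability at least $1/2$. If they do not, another round starts within $m+3$ evaluations, unless the stage has ended by then, and the argument can be repeated. The claim follows for a sufficiently large $C_2$. $\square$

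We can now state the main result. For an integer $k\ge1$, consider the last stage completed within the first $k(m+1)$ evaluations. Let $\hat A_k$ be its parameter, $\hat y_k$ its output, and $\hat x_k$ the minimizer in (5) for its certificate.

**Theorem 4.4.** *Assume C.1–C.4. For every $k\ge1$, the IA method satisfies, almost surely,*
$$\frac12\|\hat x_k-x_*\|^2+\hat A_k[f(\hat y_k)-f_*]\le\frac12d_0^2.\tag{15}$$
*Moreover,*
$$\mathbb E\Big[\frac1{\hat A_k}\Big]\le CL\Big(\frac1{mk^2}+\frac{1+\log m}{k^3}\Big).\tag{16}$$
*In particular, $\|\hat x_k-x_*\|\le d_0$ almost surely, and*
$$\mathbb E[f(\hat y_k)]-f_*\le\frac C2Ld_0^2\Big(\frac1{mk^2}+\frac{1+\log m}{k^3}\Big).\tag{17}$$

*Proof.* Inequality (15) follows from Lemmas 4.1 and 2.1(a).

Define $B>0$ by $C_2\big[\sqrt{LB/m}+(\ell LB)^{1/3}\big]=k$. One of the two terms in brackets is at least $k/(2C_2)$, so
$$\frac1B\le L\Big(\frac{(2C_2)^2}{mk^2}+\frac{(2C_2)^3\ell}{k^3}\Big).$$
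It thus suffices to prove that $\mathbb E[1/\hat A_k]=\mathcal O(1/B)$. This is clear if $B<A_0$, because $\hat A_k\ge A_0$.

Otherwise, choose $s$ with $A_s\le B<2A_s$. For $0\le j\le s$ we have $k\ge2^{j/3}C_2\nu_{s-j}$, and Proposition 4.3 gives
$$\Pr\{\hat A_k<A_{s-j}\}\le2^{-\lfloor2^{j/3}\rfloor}.$$
Hence
$$\mathbb E\Big[\frac1{\hat A_k}\Big]\le\frac1{A_s}\Big(1+\sum_{j\ge0}2^{\,j+1-\lfloor2^{j/3}\rfloor}\Big)=\mathcal O\Big(\frac1B\Big).$$
This proves (16). The remaining assertions follow from (15) and (16). $\square$

**Corollary 4.5.** *Assume C.1–C.4 and put $Q(\kappa):=m+\sqrt{m\kappa}+m(\ell\kappa)^{1/3}$.*

*a) For every $\varepsilon>0$, the IA method produces a point $y$ with $f(y)-f_*\le\varepsilon$ after an expected number of $\mathcal O(Q(Ld_0^2/\varepsilon))$ evaluations.*

*b) Suppose that $f-f_*\ge\sigma\operatorname{dist}(\cdot,X_*)^2/2$ for a known $\sigma>0$, and restart the method from $y^s$ as soon as a stage with $A_s\ge4/\sigma$ is complete. Then every run at least halves the distance to $X_*$ and makes $\mathcal O(Q(L/\sigma))$ evaluations in expectation.*

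*Proof.* We have $K_0=m+1$, and Proposition 4.3 gives $\mathbb E[K_s]=\mathcal O(m\nu_s)$. Also, $f(y^s)-f_*\le d_0^2/(2A_s)$. For a), take the first $s$ with $A_s\ge d_0^2/(2\varepsilon)$. For b), note that $\operatorname{dist}(y^s,X_*)^2\le d_0^2/(\sigma A_s)$. $\square$

## 5 A lower bound

Both terms in (17) are necessary, apart from the logarithm. This is essentially due to Carmon et al. [3] and Woodworth and Srebro [19]. We include a version of their chain construction so that the lower bound is stated in the same model as Theorem 4.4, with no restriction on the query points.

**Proposition 5.1.** *Let $m\ge2$, $k\ge1$ and $L,d>0$, and let $n$ be sufficiently large in terms of $m$ and $k$. Consider any randomized method on $\mathbb R^n$ that makes at most $k(m+1)$ evaluations and returns a point $y$. There is an instance of (2) with $f_0=0$, $h_i=0$, $\Psi=\max$, $L_i=L$ and $d_0\le d$ for which*
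$$\mathbb E[f(y)]-f_*\ge cLd^2\Big(\frac1{mk^2}+\frac1{k^3}\Big).$$

*Proof.* By translation and scaling, assume that $u_0=0$ and $L=d=1$. Put $T=32k$ and $\theta=T^{-3/2}/8$. Let $a_1,\dots,a_T$ be a uniformly random orthonormal system in $\mathbb R^n$. Independently, let $\pi_0=1$ and draw each $\pi_j$ uniformly from $\{1,\dots,m\}\setminus\{\pi_{j-1}\}$. Define $t_0\equiv T^{-1/2}$, $t_j=\langle a_j,\cdot\rangle$ and
$$r_j=\frac12\Big[\frac{t_{j-1}-t_j}2-\theta\Big]_+^2,\qquad\psi_i^l=\sum_{1\le j\le l,\ \pi_j=i}r_j,$$
$$\phi_i^l(x)=\min_u\Big\{\max\{\psi_i^l(u),\,2\|u\|^2-2\}+\frac12\|u-x\|^2\Big\}.\tag{18}$$

The instance has $\phi_i=\phi_i^T$. These Moreau envelopes are convex, $1$-smooth and nonnegative, and they vanish at the unit vector $T^{-1/2}\sum_ja_j$. Hence $f_*=0$ and $d_0\le1$. The function $(2\psi_i^T)^{1/2}$ is $1$-Lipschitz and is at most $1/2$ at the origin. It follows that $\phi_i\ge\psi_i^T/2$, and that the second term attains the inner maximum in (18) whenever $\|u\|\ge2$.

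Run the method against a simulated oracle with a counter $l$, initially zero. On a query $(i,x)$ with $i\ge1$, the oracle increases $l$ by one if $l<T$ and $i=\pi_{l+1}$. It then answers according to $\phi_i^l$.

The answers do not depend on $\pi_{l+1}$ until that index is queried. Thus each increase of the counter takes at least $m/4$ queries with conditional probability at least $1/2$. There are at most $2mk$ queries, so the probability that the counter reaches $T$ is at most $\Pr\{\mathrm{Bin}(32k,1/2)\le8k\}$. By Chebyshev's inequality, this is at most $1/8$.

Let $\hat x$ be either the minimizer in (18) for a simulated answer or the final output, and let $l$ be the counter at that time. This point is determined by the method's random choices, the $\pi_j$ and $a_1,\dots,a_l$. Given these, each $a_j$ with $j>l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Therefore, for large $n$, the following event has probability at least $7/8$: every such $\hat x$ with $\|\hat x\|\le2$ satisfies $|t_j(\hat x)|\le\theta$ for all $j>l$.

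On this event the simulated answers are the true ones. Indeed, when a query for component $i$ is answered with $l<T$, we have $\pi_{l+1}\ne i$. So $\psi_i^T-\psi_i^l$ contains only terms $r_j$ with $j\ge l+2$, and these vanish at $\hat x$ if $\|\hat x\|\le2$. If $\|\hat x\|>2$, they do not affect the inner maximum in (18). Since $\psi_i^T\ge\psi_i^l$, the minimizer and value in (18) are unchanged when $l$ is replaced by $T$, and so is the gradient $x-\hat x$.

Consequently, with probability at least $3/4$, the true output satisfies $\|y\|>2$ or $|t_T(y)|\le\theta$. In the first case (18) gives $f(y)\ge1/8$. In the second case the average over $j$ of $(t_{j-1}(y)-t_j(y))/2-\theta$ is at least $T^{-3/2}/4$. By Jensen's inequality, the average of the $r_j(y)$ is then at least $T^{-3}/32$, so
$$f(y)\ge\frac12\max\Big\{\max_jr_j(y),\ \frac1m\sum_jr_j(y)\Big\}\ge\frac1{64}\max\Big\{\frac1{T^3},\frac1{mT^2}\Big\}.$$
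The claimed bound thus holds on average over the random instances, and hence for at least one of them. $\square$

### 5.1 Conclusions

For the class (2), the bound $2Ld_0^2/k^2$ of [13] can be replaced by (17) without increasing the number of component evaluations. When $k\ge m(1+\log m)$, the new bound is $\mathcal O(Ld_0^2/(mk^2))$, which is optimal in high dimension up to an absolute constant. For smaller $k$, we do not know whether the factor $1+\log m$ is needed.

The improvement is one of order in $m$ and $k$. Our absolute constants are large and have not been optimized. Running the IA and AA methods side by side gives the better of the two guarantees at twice the cost. We have not bounded the arithmetic cost of the subproblems (6). Finally, Lemma 3.2(b) uses the global smoothness of the $\phi_i$, and it remains open whether (17) holds when $f_1,\dots,f_m$ satisfy only the model condition C.1.
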